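# Limits of Latent Factor Reuse in Multiresolution Tensor Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Multiresolution tensor learning fits a CP model on successively finer grids and carries its non-spatial latent factors from each grid to the next. We ask how many distinct non-spatial factors a coarse-to-fine learner must create over $R$ resolutions when the target has CP rank $K$. A fixed-resolution learner needs $K$. For linearly independent non-spatial factors, exact fits, and at most $K+s$ components at a time, we prove that the minimax number is $\Theta(K\min\{R,\,Q\log K/\log Q\})$, where $Q=\max\{2,K/(s+1)\}$. Without independence, reuse can fail almost completely. For $R\le K^{1/(2\ln\ln K)}$, an exact learner of any size needs $(1-o(1))KR$ factors in the worst case, as many as restarting at every resolution. A constant fraction of this bound survives approximate fitting. With enough resolutions, the worst-case number is at least $K^{3/\omega-o(1)}$, where $\omega$ is the matrix multiplication exponent.

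## 1. Introduction

Tensor latent factor models summarize spatial data, from player tracking to ocean salinity, by a few patterns that a domain expert can read. Training them on a fine grid is expensive. The MRTL algorithm of Park et al. (2020) therefore starts on a coarse grid and refines it in stages. Its model at resolution $r$ is the CP decomposition
$$\mathcal W^{(r)}_{i,f,d}=\sum_{k=1}^K A_{i,k}B_{f,k}C^{(r)}_{d,k}.$$
Only the spatial factor $C^{(r)}$ depends on the grid. At each refinement, MRTL interpolates it, keeps $A$ and $B$ as a warm start, and resumes training.

Park et al. obtain a speedup of order $\log(1/\epsilon)$ at accuracy $\epsilon$, assuming that the gradient step is a contraction (their Theorem 5.5). The nonconvex CP loss gives no global contraction. With $A$ and $B$ frozen, however, fitting $C^{(r)}$ is a linear regression, the kind of problem their analysis covers. A natural way to extend their guarantee would be to show that most of $A$ and $B$ can be kept from one resolution to the next. This would also justify interpreting the factors found on coarse grids. For matrices it works, because a basis found on a coarse grid only ever needs to be extended.

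In this paper, we study how far this is possible for tensors. The setting favors the learner: the target has rank at most $K$, there is no noise, computation is free, and the same $A$ and $B$ are optimal at every resolution. We count the distinct non-spatial factors that the learner ever uses.

Specifically, we:

- determine the minimax count, up to constants, for linearly independent factors and exact fits, at every rank, number of resolutions and amount of overparameterization. With enough resolutions, it falls from $\Theta(K^2)$ for a rank-$K$ model to $(\frac12+o(1))K\log_2K$ for a model of unlimited size.
- construct arbitrarily smooth targets on which every warm start stays, in expectation, a constant distance from all optimal factors at each of $\log_2K$ resolutions.
- prove that for general factors, exact fits and $R\le K^{1/(2\ln\ln K)}$, restarting at every resolution is asymptotically optimal. In this range, using $R=\log_2(1/\epsilon)$ grids multiplies the worst-case number of factors by the same logarithm that Park et al. gain in time.
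- prove a polynomial gap between the coarse-to-fine count and the CP rank, using fast matrix multiplication.

Our bounds concern factors and warm starts rather than running time. They do not contradict the conditional theorem of Park et al.

## 2. Related Work

**Multiresolution Methods.** Logarithmic savings from coarse-to-fine iteration go back at least to Chow & Tsitsiklis (1991). Weissmann et al. (2022) and Richardson et al. (2025) analyze general linearly convergent solvers, and Paing & Jacot (2026) treat convex problems with costly gradients. These analyses assume contraction or convexity, so they do not say whether CP factors transfer between grids.

**Tensor Learning.** Streaming CP methods update factors as slices arrive (Nion & Sidiropoulos, 2009; Pasricha et al., 2018). We know of no earlier superlinear lower bound on the number of factors needed to track a tensor of exact rank $K$. Our algorithm uses Jennrich's simultaneous diagonalization (Leurgans et al., 1993) in its block form (De Lathauwer, 2008). Our use of Sylvester's rank inequality follows the uniqueness theory begun by Kruskal (1977).

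**Online Algorithms.** The closest work is on consistent low-rank matrix approximation (Woodruff & Zhou, 2026), which follows consistent clustering (Lattanzi & Vassilvitskii, 2017). Woodruff and Zhou show that a near-optimal rank-$k$ subspace may have to move a great deal, even if the input is known in advance. Their hard inputs have rank above $k$. Ours have rank at most $K$, and advance knowledge would remove every change. Our algorithm also borrows the rule of processing all but the largest part of a split (Hopcroft, 1971) and the idea of amortized rebuilding (Bentley & Saxe, 1980).

**Matrix Multiplication.** The low-rank tensors behind our general lower bound are known. One family consists of the matrix multiplication tensors. The other comes from Strassen (1987) and has a group-theoretic version in Cohn et al. (2005). The idea that the savings of fast matrix multiplication vanish online underlies the conjecture of Henzinger et al. (2015). Our bounds need no conjecture.

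## 3. Tensor Models Across Resolutions

We write $\log$ for $\log_2$ and assume $K\ge2$.

### 3.1 Low Rank Fields

A *rank-$K$ field* is a matrix-valued function
$$\mathcal W(x)=\sum_{k=1}^K c_k(x)\,a_kb_k^\top,\qquad a_k\in\mathbb R^I,\quad b_k\in\mathbb R^F,\quad c_k\in L^2[0,1).$$
It is *independent* if the $a_k$ are linearly independent and so are the $b_k$. Its norm is given by $\|\mathcal W\|^2=\int\|\mathcal W(x)\|_F^2\,dx$.

Resolution $r\ge0$ divides $[0,1)$ into $D_r=2^rD_0$ equal cells. A superscript $(r)$ denotes the step function of cell averages. Thus $\mathcal W^{(r)}$ is an $I\times F\times D_r$ tensor, and we call its $D_r$ values its *slices*. If a model $\widehat{\mathcal W}$ is constant on these cells, then $\|\widehat{\mathcal W}-\mathcal W\|^2$ equals $\|\widehat{\mathcal W}-\mathcal W^{(r)}\|^2$ plus a constant. So $\mathcal W^{(r)}$ is the optimal full rank model at resolution $r$.

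Let $\epsilon_r=\|\mathcal W^{(r)}-\mathcal W^{(r-1)}\|$. This is the spatial smoothness parameter of Park et al. (their Definition 5.2) for nearest neighbor interpolation.

### 3.2 Coarse-to-Fine Learners

An *atom* is a rank-one matrix $\hat a\hat b^\top$, taken up to scale. It is the non-spatial part of one latent component.

A *learner* knows $K$, $R$ and the dimensions, and may be randomized. For $r=1,\dots,R$, it sees $\mathcal W^{(r)}$. It then outputs a finite set $\mathcal A_r$ of atoms and a model $\widehat{\mathcal W}^{(r)}$ whose slices lie in their span. Its *width* is $\max_r|\mathcal A_r|$, and its *factor count* is
$$N=|\mathcal A_1\cup\dots\cup\mathcal A_R|.$$
The learner is *$\theta$-accurate* if almost surely $\|\widehat{\mathcal W}^{(r)}-\mathcal W^{(r)}\|\le\theta\epsilon_r$ for all $r$. It is *exact* if $\theta=0$. Interpolating $\mathcal W^{(r-1)}$ already achieves $\theta=1$, so a fixed $\theta<1$ only asks for a fixed fraction of the new detail.

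Let $N_\star(K,R,s)$ be the minimax value of $\mathbb EN$ over exact learners of width at most $K+s$ and rank-$K$ fields of all dimensions. Here $s\in\{0,1,\dots,\infty\}$. Define $N_{\rm ind}(K,R,s)$ in the same way for independent fields. MRTL with rank $K+s$, run to optimality on the unregularized squared loss, is such a learner.

The span of the slices grows with $r$ and has dimension at most $K$. For matrices ($F=1$), extending a basis therefore gives $N\le K$. For tensors, computing a fresh decomposition whenever the span grows gives
$$N_\star(K,R,s)\le K\min\{R,K\}.\tag{1}$$

## 4. Lazy Multiresolution Tensor Learning

We now describe a learner for independent fields. It identifies what a coarse grid determines and replaces atoms only when it runs out of room.

### 4.1 Classes

Call an index $k$ *visible* at resolution $r$ if $c_k^{(r)}\ne0$. Group the visible indices into *classes* whose functions $c_k^{(r)}$ are proportional. For a class $J$, write $c_k^{(r)}=\mu_k\bar c_J$ and
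$$M_J=\sum_{k\in J}\mu_ka_kb_k^\top.$$
This matrix has rank $|J|$, and $\mathcal W^{(r)}=\sum_J\bar c_JM_J$.

**Lemma 4.1.** *For an independent field, the matrices $M_J$ can almost surely be computed from $\mathcal W^{(r)}$, up to scale. From one resolution to the next, newly visible indices form classes of their own, and each old class $J$ is partitioned into classes $J_1,\dots,J_m$ with $m\ge1$. Moreover, $M_J=\sum_i\tau_iM_{J_i}$ with every $\tau_i\ne0$.*

The learner recognizes the parent of a class by inclusion of column spaces.

### 4.2 Lazy Refactoring

Algorithm 1 keeps, for each class $J$, a set $\mathcal A_J$ of atoms whose span contains $M_J$. We write $\mathrm{SVD}(J)$ for the $|J|$ atoms of a singular value decomposition of $M_J$.

> **Algorithm 1: Lazy refactoring with $s$ spare components**
>
> For $r=1,\dots,R$:
> 1. Compute the matrices $M_J$. For each newly visible class, set $\mathcal A_J\gets\mathrm{SVD}(J)$.
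> 2. For each old class $J$ that splits into $J_1,\dots,J_m$, with $m\ge2$ and $J_1$ largest:
>    - Set $\mathcal A_{J_i}\gets\mathrm{SVD}(J_i)$ for $i\ge2$.
>    - Set $\mathcal A_{J_1}\gets\mathcal A_J\cup\mathcal A_{J_2}\cup\dots\cup\mathcal A_{J_m}$.
>    - If $|\mathcal A_{J_1}|>(1+s/K)|J_1|$, *rebuild* by setting $\mathcal A_{J_1}\gets\mathrm{SVD}(J_1)$.
> 3. Output the union of the sets $\mathcal A_J$ over the current classes. Fit the spatial factors by least squares.

By Lemma 4.1, $M_{J_1}$ is a combination of $M_J,M_{J_2},\dots,M_{J_m}$, so the learner is exact. The rebuild rule keeps its width at most $K+s$.

## 5. Theoretical Analysis

All proofs are in Appendix A.

### 5.1 Independent Factors

Algorithm 1 is optimal up to constants for every choice of parameters.

**Theorem 5.1.** *Let $Q=\max\{2,K/(s+1)\}$. For all $K\ge2$, $R\ge1$ and $0\le s\le\infty$,*
$$N_{\rm ind}(K,R,s)=\Theta\!\left(K\min\left\{R,\ \frac{Q\log K}{\log Q}\right\}\right),$$
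*with absolute constants. Algorithm 1 attains the upper bound. The lower bound holds even for orthonormal $a_k=b_k$ and arbitrarily small $\epsilon_r$.*

For example, with enough resolutions and $s=\lfloor\sqrt K\rfloor$, the answer is $\Theta(K^{3/2})$. At unlimited width we also obtain the leading constant.

**Theorem 5.2.** *If $R\ge\log K$, then*
$$\tfrac K2(\log K-\log\log K-7)\ \le\ N_{\rm ind}(K,R,\infty)\ \le\ \tfrac K2(\log K+2).$$

The factor count treats a small change to an atom as a replacement. For a rank-$K$ model, the required changes can also be large.

**Proposition 5.3.** *Let $K$ be a power of two. There is a random rank-$K$ field, with orthonormal $a_k=b_k$ and arbitrarily small $\epsilon_r$, that has the following property. For $1\le r\le\log K$ and every unit vector $v$ computed from $\mathcal W^{(r-1)}$,*
$$\mathbb E\sup_{\hat a}\,\langle v,\hat a\rangle^2\le\tfrac12+(2^{2-r}K+4)^{-1/2}<0.86.$$
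*The supremum is over the unit first-mode factors of all $K$-term CP decompositions of $\mathcal W^{(r)}$.*

The speedup argument of Park et al. needs the warm start error to shrink with the cell size. On these fields it stays bounded below, although the true parameters are as smooth as we like.

### 5.2 General Factors

Let $\omega(\beta)$ be the least exponent for which multiplying $n\times\lceil n^\beta\rceil$ by $\lceil n^\beta\rceil\times n$ real matrices has tensor rank at most $n^{\omega(\beta)+o(1)}$. As usual, $\omega=\omega(1)$ and $\alpha=\max\{\beta:\omega(\beta)=2\}$.

**Theorem 5.4.** *Fix $\theta\in[0,1)$ and let $K\to\infty$. In each case below, there is a random rank-$K$ field with any prescribed positive $\epsilon_1,\dots,\epsilon_R$ on which every $\theta$-accurate learner, of any width, satisfies the stated bound.*

- *(a) If $R\le K^{1/(2\ln\ln K)}$, then $\mathbb EN\ge(1-\theta^2-o(1))KR$.*
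- *(b) If $R\ge\sqrt K$, then $\mathbb EN\ge K^{\log_46-o(1)}$, where $\log_46>1.29$.*
- *(c) If $R\le K^{\alpha/2}$, then $\mathbb EN\ge K^{1-o(1)}R$.*
- *(d) If $R\ge K^{1/\omega}$, then $\mathbb EN\ge K^{3/\omega-o(1)}$.*

*These fields have $I=K^2$, $F\le K$ and $D_0\le\sqrt K$.*

Part (a) and bound (1) give $N_\star(K,R,s)=(1-o(1))KR$ in that range, for every $s$. Overparameterization then saves only a vanishing fraction of the factors.

Parts (a) and (b) are proved from scratch. For (c) and (d), recent preprints show $\omega\le9/4$ (OpenAI, 2026) and $\alpha\ge1/2$ (Uznański, 2026). Both hold over every scalar field (Amanov et al., 2026, Theorem 1.2). With these values, restarting is optimal up to a factor $K^{o(1)}$ for all $R\le K^{1/4}$, and the count reaches $K^{4/3-o(1)}$. Part (d) also shows that a learner with $\mathbb EN=O(K^{3/2-\eta})$ for all $R$ and some $\eta>0$ would prove $\omega>2$.

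## 6. Conclusion and Future Work

Even when one set of non-spatial factors is optimal at every resolution, a coarse-to-fine learner may have to replace nearly all of its factors at each step. For independent factors and exact fits, we found the optimal trade-off between model size and the number of factors created. For general factors and moderately many resolutions, no learner improves substantially on restarting.

Two questions remain open. For general fields, unlimited width and unlimited $R$, our bounds leave the minimax count between $K^{3/\omega-o(1)}$ and $K^2$. Our construction cannot exceed $K^{3/2}$ (Lemma A.4). Also, the lower bounds in Theorems 5.1 and 5.2 use exact fits, and we do not know their sharp form for $\theta>0$.

## Appendix A. Theoretical Analysis

### A.1 Analysis of Algorithm 1

**Proof of Lemma 4.1.** Restrict $A$ and $B$ to their visible columns. Draw independent Gaussian step functions $g,h$ at resolution $r$, and let $x_k=\langle c_k^{(r)},g\rangle$ and $y_k=\langle c_k^{(r)},h\rangle$. Integrating $\mathcal W^{(r)}$ against $g$ and $h$ gives $X=A\operatorname{diag}(x)B^\top$ and $Y=A\operatorname{diag}(y)B^\top$.

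Almost surely, all $x_k$ and $y_k$ are nonzero, and $y_k/x_k=y_l/x_l$ exactly when $k$ and $l$ share a class. Since $A$ and $B$ have full column rank,
$$YX^+=A\operatorname{diag}(y_k/x_k)A^+.$$
The spectral projector for class $J$ is $A\operatorname{diag}(\mathbf 1_J)A^+$. Its product with $X$ is a nonzero multiple of $M_J$.

For the remaining claims, note that averaging preserves each relation $c_k^{(r)}=\mu c_l^{(r)}$. So two indices in one class were, one resolution earlier, either both invisible or in one class with the same ratio. Visible indices stay visible. It follows that the coefficients of $M_J$ on $J_i$ are a nonzero multiple of those of $M_{J_i}$. ∎

**Upper bound in Theorem 5.1.** At each resolution, every class receives at most one SVD. Hence $N\le KR$.

For the other bound, newly visible classes create at most $K$ atoms in total. Consider a split with $n=|J|$ and $\ell=n-|J_1|$. Apart from a rebuild, it creates at most $\ell$ atoms. The *excess* $|\mathcal A_J|-|J|$ grows by at most $2\ell$ in passing from $J$ to $J_1$. Let each split deposit $\min\{n,4Q\ell\}$ toward rebuilds.

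Suppose a class $J'$ is rebuilt. Follow the chain of largest parts back to the last SVD. Different rebuilds have disjoint chains of splits, and we claim that the deposits along this chain sum to at least $|J'|$. This is clear if one deposit equals its $n$, which always happens when $s=0$. Otherwise $s\ge1$, so $Q\ge K/(2s)$. The rebuild rule gives $2\sum\ell>s|J'|/K$, and therefore $4Q\sum\ell>|J'|$.

Each split thus costs at most
$$\ell+\min\{n,4Q\ell\}\le5\ell\min\{n/\ell,Q\}.$$
To cover this, charge $5\min\{z,Q\}$ to each index in a part $J_i$ with $i\ge2$, where $z=n/|J_i|\ge\max\{2,n/\ell\}$. For $z,Q\ge2$ we have $\min\{z,Q\}\le2Q\log z/\log Q$. The ratios $z$ charged to one index have product at most $K$. Hence
$$N\le K+10KQ\log K/\log Q.\qquad∎$$

**Upper bound in Theorem 5.2.** For $s=\infty$ there are no rebuilds. A distribution with largest mass $p$ has entropy at least $2(1-p)$ bits. For $p\le1/2$, this follows from the bound $-\log p$. For $p\ge1/2$, it follows from concavity of the binary entropy. So each split satisfies
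$$\ell\le\tfrac12\sum_i|J_i|\log(n/|J_i|).$$
For each index, these logarithms telescope to at most $\log K$. Hence $N\le K+\frac12K\log K$. ∎

### A.2 Lower Bounds for Independent Factors

In all lower bounds, an atom is *old* at step $r$ if it lies in some $\mathcal A_t$ with $t<r$. Let $N_{r-1}$ be the number of old atoms, and let $\nu_r$ be the number of other atoms in $\mathcal A_r$. Then $N=\sum_r\nu_r$. We use random fields and condition on the learner's randomness. Averaging then gives the minimax bounds.

For $r\ge1$ and $j\le D_{r-1}$, let $\psi_{r,j}$ be the unit-norm Haar function on cell $j$ of resolution $r-1$. Averaging to resolution $r$ preserves $\psi_{t,j}$ for $t\le r$ and annihilates it for $t>r$.

**Splitting fields.** Let $u_1,\dots,u_K$ be a uniformly random orthonormal basis of $\mathbb R^K$. For $J\subseteq[K]$, let $Y_J=\operatorname{span}\{u_k:k\in J\}$ and $P_J=\sum_{k\in J}u_ku_k^\top$.

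Fix partitions $\mathcal P_0,\dots,\mathcal P_R$ of $[K]$, each obtained from the last by splitting some parts in two. Take $D_0=|\mathcal P_0|$, and give each $J\in\mathcal P_0$ its own cell, with indicator $\chi_J$. Let $J_{r,j}$ be one piece of the $j$-th part split at step $r$. At most $D_{r-1}$ parts are split. For arbitrary $\lambda_r>0$, define
$$\mathcal W=\sum_{J\in\mathcal P_0}\chi_JP_J+\sum_{r=1}^R\lambda_r\sum_j\psi_{r,j}P_{J_{r,j}}.$$
This field has $a_k=b_k=u_k$, and $\epsilon_r$ is as small as we like. We use two properties.

1. The slices of $\mathcal W^{(r)}$ have the same span as $\{P_J:J\in\mathcal P_r\}$. This span contains the identity, so $N\ge K$ for every exact learner.
2. The subspaces $(Y_J)_{J\in\mathcal P_{r-1}}$ determine everything seen before step $r$. Given them, the $Y_{J_{r,j}}$ are independent uniformly random subspaces of their parents. This follows from invariance of the basis under rotations within each part.

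The first lemma shows that a narrow exact model is nearly aligned with these subspaces.

**Lemma A.1.** *Let $\mathbb R^K=Y_1\oplus\dots\oplus Y_m$ be an orthogonal decomposition with projectors $P_j$. Suppose all $P_j$ lie in the span of at most $K+s$ atoms $\hat a_i\hat b_i^\top$, where $s<\infty$. Then there are disjoint sets $S_1,\dots,S_m$ of these atoms and integers $\delta_j\ge0$ with $\sum_j\delta_j\le s$ such that:*

- *(i) any $w$ of the vectors $\hat a_i$ span at least $w-s$ dimensions;*
- *(ii) $\sum_{j\in T}|S_j|\ge\sum_{j\in T}\dim Y_j-6s$ for every $T\subseteq[m]$;*
- *(iii) the vectors $\hat a_i$ with $i\in S_j$ span at most $\delta_j$ dimensions modulo $Y_j$.*

*Proof.* The span of the atoms contains the identity. So the $\hat a_i$ span $\mathbb R^K$, and so do the $\hat b_i$. This proves (i) and its analogue for the $\hat b_i$.

Write $P_j=\sum_i\gamma_{ij}\hat a_i\hat b_i^\top$ and discard the atoms whose coefficients all vanish. After decreasing $s$, we may assume that exactly $K+s$ remain. By Sylvester's inequality, a combination of them with $w$ nonzero coefficients has rank at least $2(w-s)-w=w-2s$.

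For $T\subseteq[m]$, let $w(T)$ count the $i$ with $\gamma_{ij}\ne0$ for some $j\in T$. A generic combination of $(P_j)_{j\in T}$ has $w(T)$ nonzero coefficients. Hence $w(T)\le\sum_{j\in T}\dim Y_j+2s$, and so
$$w(T)+w([m]\setminus T)\le K+4s.$$
Let $S_0$ consist of the atoms with at least two nonzero coefficients. Every atom is counted on the left. For uniformly random $T$, an atom of $S_0$ is counted twice with probability at least $1/2$. Thus $K+s+|S_0|/2\le K+4s$, which gives $|S_0|\le6s$.

Let $S_j$ consist of the atoms whose only nonzero coefficient is $\gamma_{ij}$. The matrix $\sum_{j\in T}P_j$ uses only $S_0$ and the $S_j$ with $j\in T$. Comparing ranks gives (ii).

Let $\Pi$ be the orthogonal projector onto $\{\hat b_i:i\in S_0\}^\perp$. The $K+s-|S_0|$ vectors $\Pi\hat b_i$ with $i\notin S_0$ span at least $K-|S_0|$ dimensions. Their space of linear relations therefore has dimension at most $s$. Let $\delta_j$ be the dimension of the relations supported on $S_j$. Then $\sum_j\delta_j\le s$.

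Collect the vectors of $S_j$ as columns of $\hat A_j$ and $\hat B_j$, and let $\Gamma_j=\operatorname{diag}(\gamma_{ij})_{i\in S_j}$, which is invertible. Then
$$P_j\Pi=\hat A_j\Gamma_j(\Pi\hat B_j)^\top.$$
The range of $(\Pi\hat B_j)^\top$ has codimension $\delta_j$ in $\mathbb R^{S_j}$, and $\hat A_j\Gamma_j$ maps it into $Y_j$. This proves (iii). ∎

We exploit this alignment by removing thin random subspaces.

**Lemma A.2.** *If $q=\lfloor K/(40(s+1))\rfloor\ge2$ and $L=\lfloor\log_qK\rfloor$, then*
$$N_{\rm ind}(K,R,s)\ge\tfrac K{16}\min\{R,(q-1)L\}.$$

*Proof.* Let $K'=q^L\lfloor K/q^L\rfloor\ge K/2$. Start with one active part of size $K'$. Any remaining indices form a part that is never split.

There are $L$ phases. At the start of phase $p$, each active part has size $qd$, where $d=K'/q^p$. In each of $q-1$ steps, remove a piece of size $d$ from what remains of each of these parts. Afterward, all active parts have size $d$. Truncate this schedule, or pad it with idle steps, so that it has $R$ steps.

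Consider one of the first $\lfloor q/2\rfloor$ steps of a phase. Let $Y_j$, $j\in T$, be the subspaces of the remainders after this step. Their dimensions are at most $(q-1)d$ and sum to at least $K/4$. Given the past, each is a uniformly random subspace of codimension $d$ in its parent. Only finitely many subspaces $G$ are spanned by first-mode vectors of old atoms. Almost surely, each satisfies $\dim(G\cap Y_j)\le\max\{0,\dim G-d\}$, that is,
$$\dim(G+Y_j)-\dim Y_j\ge\min\{\dim G,d\}.\tag{2}$$

Apply Lemma A.1 to the learner's output. For $j\in T$, let $g_j$ be the dimension spanned by the $\hat a_i$ of the old atoms in $S_j$. By (iii) and (2),
$$\min\{g_j,d\}\le\delta_j,\qquad g_j\le(q-1)d+\delta_j.$$
If $g_j\le d$, then $g_j\le\delta_j$. Otherwise $d\le\delta_j$, so $g_j\le q\delta_j$. Hence $\sum_{j\in T}g_j\le qs$.

By (i), $\bigcup_{j\in T}S_j$ contains at most $(q+1)s$ old atoms. By (ii),
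$$\nu_r\ge K/4-(q+7)s\ge K/8,$$
since $(q+7)s\le\frac92qs\le\frac{9}{80}K$. At least half of the first $\min\{R,(q-1)L\}$ steps are of this kind. ∎

For wide learners we use a different schedule. Given $t\le\min\{R,\log K\}$, let $K'=2^t\lfloor K/2^t\rfloor$. The *halving field* starts with one active part of size $K'$ and halves every active part at each of the first $t$ steps. Any remaining indices form a part that is never split.

**Lemma A.3.** *On the halving field, every exact learner almost surely satisfies $\nu_r\ge K'/2-\sqrt{2^{r-1}N_{r-1}}$ for all $r\le t$.*

*Proof.* Condition on the past. There are $m=2^{r-1}$ active subspaces $Y_j$, each of dimension $n=K'/m$. The tuple $y=(V_1,\dots,V_m)$ of their halves is uniform on a product $\mathcal G$ of Grassmannians. Let $M(y)$ be the projector onto $V_1\oplus\dots\oplus V_m$, and let $\mathcal U$ be the span of the old atoms. By exactness, $\operatorname{rank}(M(y)-U)\le\nu_r$ for some $U\in\mathcal U$.

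Fix an integer $\rho$ with $0\le\rho<K'/2-\sqrt{mN_{r-1}}$. It suffices to show that the semialgebraic set
$$\mathcal Z=\{(U,y)\in\mathcal U\times\mathcal G:\operatorname{rank}(M(y)-U)\le\rho\}$$
projects to a null set in $\mathcal G$.

Fix a $U$ with a nonempty fiber, and fix $y'=(V'_1,\dots,V'_m)$ in that fiber. Every $y$ in the fiber has $\operatorname{rank}(M(y)-M(y'))\le2\rho$. Let $e_j=\dim(V_j\cap V'_j)$. Within $Y_j$, the kernel of $M(y)-M(y')$ is
$$(V_j\cap V'_j)\oplus(V_j+V'_j)^\perp,$$
which has dimension $2e_j$. So $K'-2\sum_je_j\le2\rho$.

The $n/2$-dimensional subspaces of $Y_j$ that meet $V'_j$ in dimension $e_j$ form a Schubert stratum of codimension $e_j^2$. By Cauchy–Schwarz,
$$\sum_je_j^2\ge(K'/2-\rho)^2/m>N_{r-1}\ge\dim\mathcal U.$$
Every nonempty fiber therefore has codimension greater than $\dim\mathcal U$ in $\mathcal G$. The dimension of a semialgebraic set is at most that of its base plus the largest fiber dimension, and projection does not raise dimension (Bochnak et al., 1998). So the projection of $\mathcal Z$ has dimension less than $\dim\mathcal G$ and is null. ∎

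**Lower bounds in Theorems 5.1 and 5.2.** On the halving field, almost surely,
$$N\ge\tfrac t2(K-2^t)-\tfrac52\sqrt{2^tK\log K}.\tag{3}$$
This is immediate if $N>K\log K$. Otherwise, sum Lemma A.3 using $N_{r-1}\le K\log K$.

For Theorem 5.2, take $t=\lfloor\log K-\log\log K\rfloor$. Then $2^t\le K/\log K$, so (3) gives $N\ge tK/2-3K$, which implies the claim.

For Theorem 5.1, suppose first that $Q\ge80$. Then Lemma A.2 applies with $q-1\ge Q/120$ and $L\ge\log K/(2\log Q)$, which gives the bound. If $Q<80$, it suffices to show $N=\Omega(K\min\{R,\log K\})$. Take $t=\min\{R,\lfloor\frac12\log K\rfloor\}$ in (3). This gives $N\ge tK/4$ once $K$ exceeds an absolute constant. For bounded $K$, use $N\ge K$. ∎

**Proof of Proposition 5.3.** Use the halving field with $t=R=\log K$. By Lemma A.1 with $s=0$, every first-mode factor of a $K$-term decomposition of $\mathcal W^{(r)}$ lies in some $Y_J$ with $J\in\mathcal P_r$.

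Condition on the past and decompose $v=\sum_jv_j$ along the parent subspaces, which have dimension $n=2^{1-r}K\ge2$. For $v_j\ne0$, let $\beta_j$ be the fraction of $\|v_j\|^2$ in the first half of parent $j$. Then
$$\sup_{\hat a}\langle v,\hat a\rangle^2\le\sum_j\|v_j\|^2\left(\tfrac12+|\beta_j-\tfrac12|\right).$$
Each $\beta_j$ has the $\mathrm{Beta}(n/4,n/4)$ law, with mean $1/2$ and variance $1/(2n+4)$. Taking expectations completes the proof. ∎

### A.3 Lower Bounds for General Factors

An *$(m,n)$ block tensor* is a tensor
$$\mathcal T=\sum_{r=1}^m\sum_{i,j=1}^ne_{(r,i)}\otimes e_{\pi_r(i,j)}\otimes e_{(r,j)},$$
where the $e$'s are standard basis vectors and each $\pi_r:[n]^2\to[n^2]$ is a bijection. One block has rank $n^2$, but all $m$ together can have rank far below $mn^2$. The next lemma shows that a coarse-to-fine learner must pay for each block separately.

**Lemma A.4.** *Suppose an $(m,n)$ block tensor has real rank at most $K$. Then $n^2\le K$ and $mn^2\le K^{3/2}$. For $R\ge m$ and any positive $\epsilon_1,\dots,\epsilon_R$, there is a random rank-$K$ field with these increments, $I=K^2$, $F=n^2$ and $D_0=n$, on which every $\theta$-accurate learner with $\theta<1$ satisfies*
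$$\mathbb EN\ge\frac{(1-\theta^2)\,mn^2}{1+K^{-1/2}}.$$

*Proof.* The flattenings of $\mathcal T$ along its first and second modes have ranks $mn$ and $n^2$. Both are at most $K$, which gives the first claims.

Independently for each $r\le m$, draw a uniformly random orthonormal family $g_{r,1},\dots,g_{r,n}$ in $\mathbb R^I$. Set
$$\Delta_r=\frac{\epsilon_r}n\sum_{i,j=1}^n\psi_{r,j}\,g_{r,i}\,e_{\pi_r(i,j)}^\top.$$
The sum $\sum_{r\le m}\Delta_r$ is the image of $\mathcal T$ under linear maps on its first and third modes, so it is a rank-$K$ field. For $r>m$, let $\Delta_r$ be $\psi_{r,1}$ times the coefficient of $\psi_{1,1}$ in $\Delta_1$, scaled to norm $\epsilon_r$. This does not increase the rank. Let $\mathcal W=\sum_{r\le R}\Delta_r$, so that $\mathcal W^{(r)}=\sum_{t\le r}\Delta_t$.

Fix $r\le m$. Let $\Pi$ act on the first mode as the orthogonal projector onto the span of the first-mode vectors of all old atoms. It is independent of the $g_{r,i}$ and has rank at most $N_{r-1}$. Therefore
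$$\mathbb E\|\Pi\Delta_r\|^2\le\epsilon_r^2\,\mathbb EN/I.$$

Let $H$ project the spatial mode onto $\operatorname{span}\{\psi_{r,j}\}_j$, and put $Z=(\mathrm{Id}-\Pi)H\widehat{\mathcal W}^{(r)}$. The map $\mathrm{Id}-\Pi$ annihilates every old atom, so $Z$ has CP rank at most $\nu_r$. Since $H\mathcal W^{(r)}=\Delta_r$,
$$\|\Delta_r-Z\|^2=\|\Pi\Delta_r\|^2+\|(\mathrm{Id}-\Pi)H(\mathcal W^{(r)}-\widehat{\mathcal W}^{(r)})\|^2\le\|\Pi\Delta_r\|^2+\theta^2\epsilon_r^2.$$

The vectors $g_{r,i}\otimes\psi_{r,j}$ are orthonormal. So the second-mode flattening of $\Delta_r$ has $n^2$ singular values, all equal to $\epsilon_r/n$. The Eckart–Young theorem gives
$$\|\Delta_r-Z\|^2\ge\epsilon_r^2(1-\nu_r/n^2).$$

We may assume $\mathbb EN<\infty$. The last three displays give $\mathbb E\nu_r\ge n^2(1-\theta^2-\mathbb EN/I)$. Sum over $r\le m$ and use $mn^2/I\le K^{-1/2}$. ∎

It remains to find block tensors of small rank. The following is a form of Strassen's construction, and we include the proof for completeness.

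**Lemma A.5.** *For $q\ge1$ and even $h\ge2$, there is a block tensor of real rank at most $(q+1)^h$ with $m=\binom h{h/2}$ and $n=q^{h/2}$.*

*Proof.* The tensor
$$\begin{aligned}\mathcal S&=\sum_{y=1}^q(e_0+e_y)\otimes e_y\otimes(e_0+e_y)-e_0\otimes\Big(\sum_{y=1}^qe_y\Big)\otimes e_0\\&=\sum_{y=1}^q\left(e_y\otimes e_y\otimes e_0+e_0\otimes e_y\otimes e_y+e_y\otimes e_y\otimes e_y\right)\end{aligned}$$
has rank at most $q+1$. Its $h$-th Kronecker power has rank at most $(q+1)^h$ and is indexed by words $i,j\in\{0,\dots,q\}^h$ and $f\in[q]^h$. The entry at $(i,f,j)$ is one if at every position $p$ the pair $(i_p,j_p)$ is $(f_p,0)$, $(0,f_p)$ or $(f_p,f_p)$. Otherwise it is zero.

Keep only the words $i$ and $j$ with exactly $h/2$ nonzero letters. At a nonzero entry their supports cover $[h]$, so they are complementary. Each choice of the support of $i$ gives one block. Within a block, $(i,j)\mapsto i+j$ is a bijection onto $[q]^h$. ∎

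**Proof of Theorem 5.4.** In each case we exhibit a block tensor of rank at most $K$, for large $K$, and apply Lemma A.4. Deleting blocks does not increase the rank.

(a) Let $h$ be the largest even integer at most $\ln K/\ln\ln K$, and let $q=\lfloor K^{1/h}\rfloor-1$. The tensor of Lemma A.5 has rank at most $K$. Since $K^{1/h}\ge\ln K$,
$$n^2=q^h\ge K(1-2K^{-1/h})^h\ge K\left(1-\frac2{\ln\ln K}\right).$$
It has at least $2^h/(h+1)=K^{(\ln2-o(1))/\ln\ln K}\ge R$ blocks. Keep $R$ of them.

(b) Take $q=3$ and the largest even $h$ with $4^h\le K$. Then $m\le2^h\le R$ and $mn^2\ge6^h/(h+1)=K^{\log_46-o(1)}$.

(c) When all $\pi_r$ coincide, $\mathcal T$ is the matrix multiplication tensor with dimensions $m,n,n$. Its rank does not depend on the order of these dimensions. Fix a small $\eta>0$, and take $n=\lfloor K^{1/2-\eta}\rfloor$ and $m=R$. Since $\alpha\le1$, the blocks can be divided into $O(K^\eta)$ groups of at most $\lceil n^\alpha\rceil$ each. The rank is then at most $O(K^\eta)\,n^{2+o(1)}\le K$, while $mn^2=(1-o(1))RK^{1-2\eta}$. As $\eta$ is arbitrary, the claim follows.

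(d) Use the same tensor with $m=n=\lfloor K^{1/\omega-\eta}\rfloor\le R$. Its rank is at most $n^{\omega+o(1)}\le K$, and $mn^2=(1-o(1))K^{3/\omega-3\eta}$. Again $\eta$ is arbitrary. ∎
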